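# A short proof of the existence and optimality conditions for separating concentric balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Carrizosa, Gordillo and Plastria classify bags of points in $\mathbb{R}^d$ by two concentric balls, chosen to maximize the difference of their squared radii. They show that an optimal solution exists exactly when every selection of representatives of the positive bags has a convex hull meeting that of the negative instances. They also show that, for data in general position, every optimal center is determined by $d+2$ active points. We give a short, self-contained proof of both results. It uses the pairs formed by a positive and a negative instance, and needs no Voronoi diagrams, no dual problem and no theorem of linear programming. For data in general position admitting an optimum, a polynomial algorithm in fixed dimension follows.

**Keywords:** Multi-Instance Learning, Spherical Separation, Optimality Conditions, Finite Dominating Set.

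## 1 Introduction

Suppose that finite sets of points in $\mathbb{R}^d$, called bags, carry positive or negative labels, and that a ball is sought which meets each positive bag and avoids all the negative ones. To choose the ball, Carrizosa, Gordillo and Plastria [3] replace it by two concentric balls. The first must meet every positive bag, the interior of the second must avoid the negative bags, and the difference of the squared radii is maximized.

Their exact method rests on two theorems. One decides when the maximum exists [3, Theorem 3.1]. The other states that, in general position, an optimal solution has at least $d+2$ active points, and that these determine it [3, Theorem 4.3 and Definition 4.1]. This paper simplifies the proofs of both.

### 1.1 Origin of the problem and related work

Classification of bags goes back to Dietterich, Lathrop and Lozano-Pérez [6], and a margin over representatives of the positive bags is maximized in [2]. The work closest to ours falls into three groups.

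- **Concentric balls.** In [3], the existence theorem is proved by overlaying a nearest-point and a farthest-point Voronoi diagram and dualizing a linear program on each cell. The optimality conditions come from several separate geometric perturbations, with projections and case distinctions. The same objective is used for facility location in [8]. A journal version of [3] appeared as [9], whose text we have not seen. All numbering and comparisons below refer to [3].

- **Linear programming.** Differences of squared distances are affine in the center. This is the well-known reason why the smallest enclosing annulus, measured by the difference of squared radii, is a linear program supported by at most $d+2$ points (see [4]). For fixed representatives, the present problem can be treated likewise, by invoking attainment, strong duality and complementary slackness for linear programs. Much of the work then lies inside those theorems. For an elementary treatment of linear programming optimality, which includes moving to a vertex by accumulating active constraints, see Forsgren and Wright [7].

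- **Convex hull conditions.** Deriving an optimality condition by separating the active data is classical in Chebyshev approximation [5]. Adams, Farnell and Story [1] give a related condition for support vector machines and connect it with Radon's theorem.

### 1.2 Our approach

We attach one affine function to each pair consisting of a positive representative and a negative instance. The margin is the minimum of these functions. If the two convex hulls meet, an average of the functions is constant. If they do not, all the functions increase along one direction. This decides boundedness, and the second observation, applied to the pairs attaining the minimum, gives all the optimality conditions.

To show that a bounded margin attains its supremum, we borrow the standard device of accumulating active constraints. We stop as soon as they determine the *value* of the margin, so vertices, ranks and degeneracy never have to be discussed. The theorems are those of [3] and the ingredients are classical. The contribution is the short derivation, which relies on none of the cited results.

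Section 2 sets up the problem. Section 3 proves the existence theorem, and Section 4 the optimality conditions. Section 5 recovers the algorithm, and Section 6 concludes.

## 2 Modeling the problem

Let $X_1,\dots,X_m\subset\mathbb{R}^d$ be the positive bags, with $m,d\ge1$, and let $N$ be the union of the negative bags. All these sets are finite and non-empty, and their points are called *instances*. A *selection* is a set $S=\{x_1,\dots,x_m\}$ with $x_j\in X_j$. We write $CH$ for the convex hull. Problem (8) of [3] is

$$
\begin{array}{ll}
\displaystyle\max_{S}\ \max_{c\in\mathbb{R}^d,\ r_+,r_-\ge0} & r_-^2-r_+^2\\[2mm]
\text{s.t.} & \|x-c\|\le r_+\quad\forall x\in S,\\
& \|y-c\|\ge r_-\quad\forall y\in N.
\end{array}\tag{1}
$$

As in [3], the radii need not satisfy $r_+\le r_-$.

For given $S$ and $c$, the unique best radii are

$$
r_+=\max_{x\in S}\|x-c\|,\qquad r_-=\min_{y\in N}\|y-c\|.\tag{2}
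$$

Hence Problem (1) consists in maximizing, over $S$ and $c$,

$$
f_S(c)=\min_{(x,y)\in S\times N}g_{xy}(c),\qquad\text{where } g_{xy}(c)=\|y-c\|^2-\|x-c\|^2 .
$$

The pairs attaining this minimum are called *tight* at $c$. Expanding the squares shows that each $g_{xy}$ is affine:

$$
g_{xy}(c+p)=g_{xy}(c)+2p^\top(x-y).\tag{3}
$$

We need one lemma, whose proof is the usual nearest-point argument for separation.

**Lemma 2.1.** *Let $A,B\subset\mathbb{R}^d$ be finite and non-empty, with $CH(A)\cap CH(B)=\emptyset$. Then there is a direction $p$ along which every $g_{xy}$, $(x,y)\in A\times B$, has positive slope.*

**Proof.**
Let $p\neq0$ be a shortest vector of the compact convex set $CH(A)-CH(B)$. For $w$ in this set, $\|p+t(w-p)\|^2$ is minimized over $t\in[0,1]$ at $t=0$, so $p^\top w\ge\|p\|^2>0$. Take $w=x-y$ and use (3). □

## 3 Existence of an optimal solution

The first theorem needs no assumption on the position of the data.

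**Theorem 3.1** ([3, Theorem 3.1]). *Problem (1) has a finite optimal solution if and only if $CH(S)\cap CH(N)\ne\emptyset$ for every selection $S$. Otherwise it is unbounded.*

**Proof.**
If $CH(S)\cap CH(N)=\emptyset$ for some $S$, then $f_S$ tends to $+\infty$ along the direction given by Lemma 2.1.

Conversely, there are finitely many selections, so it suffices to show that $f_S$ has a maximum when the two hulls meet. Write a common point as convex combinations $\sum_{x\in S}\lambda_xx=\sum_{y\in N}\mu_yy$. Then $\sum_{x,y}\lambda_x\mu_y(x-y)=0$, so by (3) the average $\sum_{x,y}\lambda_x\mu_y\,g_{xy}$ is constant. This constant bounds $f_S$ from above.

Call a center $c$ *terminal* if $f_S(c')=f_S(c)$ for every center $c'$ with the same tight pairs as $c$. There are finitely many sets of pairs, so $f_S$ takes finitely many values at terminal centers. The largest of these is the maximum of $f_S$, provided that from any center we can reach a terminal one without decreasing $f_S$.

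If $c$ is not terminal, take $c'$ with the same tight pairs and a different value. The functions of these pairs agree with each other at $c$ and at $c'$. On the line through $c$ and $c'$, they are therefore one and the same non-constant affine function $h$. Move from $c$ along this line so that $h$ increases. Since $f_S$ is bounded above, some other $g_{xy}$ must meet $h$. Stop the first time this happens. There $f_S=h$ has increased, the old pairs are still tight, and a new pair is tight. After at most $card(S\times N)$ such moves, the center is terminal. □

## 4 Necessary optimality conditions

Let $(c,r_+,r_-)$ be an optimal solution. Its *active points* are the positive instances at distance $r_+$ from $c$, forming the set $A_+$, and the negative instances at distance $r_-$, forming the set $A_-$.

Fix a selection $S$ for which this solution is feasible. Then (2) holds and $c$ maximizes $f_S$. The tight pairs form the non-empty product $A\times B$, where

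$$
A=S\cap A_+,\qquad B=A_- .
$$

**Theorem 4.1** ([3, Theorems 4.1 and 4.5]). *One has $CH(A)\cap CH(B)\neq\emptyset$. In particular, $A_+$ and $A_-$ are non-empty and their convex hulls meet.*

**Proof.**
Otherwise, move $c$ slightly along the direction given by Lemma 2.1. The functions of the tight pairs rise above $f_S(c)$, and the others stay above it by continuity. This contradicts optimality. □

Following [3, Remarks 4.1 and 4.2], the data are in *general position* if no point is both positive and negative, and every set of at most $d+1$ instances is affinely independent. Non-empty sets $A'\subset A_+$ and $B'\subset A_-$, with $d+2$ points in total, *generate* $c$ if $c$ is the only point that is equidistant from the points of $A'$ and also equidistant from the points of $B'$.

**Theorem 4.2** ([3, Theorem 4.3]). *If the data are in general position, every optimal solution has at least $d+2$ active points. Its center is generated by $d+2$ of them, which can be chosen so that the positive ones represent different bags.*

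**Proof.**
Take $z\in CH(A)\cap CH(B)$. As $A$ and $B$ are disjoint, the two convex combinations giving $z$ form a non-trivial affine dependence. By general position, $A\cup B$ has at least $d+2$ points and affinely spans $\mathbb{R}^d$.

Fix $a\in A$ and $b\in B$, and let $V$ be the linear span of the vectors $x-a$ $(x\in A)$ and $y-b$ $(y\in B)$. Both $a+V$ and $b+V$ contain $z$, so $A\cup B\subset z+V$, and hence $V=\mathbb{R}^d$. Choose a basis among these vectors. The $d$ corresponding points, together with $a$ and $b$, form sets $A'\subset A$ and $B'\subset B$. A point $w$ is equidistant from the points of each of these sets exactly when

$$
\begin{aligned}
2(x-a)^\top w&=\|x\|^2-\|a\|^2&&\forall x\in A'\setminus\{a\},\\
2(y-b)^\top w&=\|y\|^2-\|b\|^2&&\forall y\in B'\setminus\{b\}.
\end{aligned}
$$

This $d\times d$ system is non-singular, so $c$ is its only solution. Finally, the points of $A'\subset S$ represent different bags. □

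This completes the proof of the two main results. The remaining optimality condition of [3] is immediate.

**Corollary 4.1** ([3, Theorem 4.2]). *At an optimal solution, $card(A_-)\ge2$ if $r_+<r_-$, and $card(A_+)\ge2$ if $r_+>r_-$. Both bounds hold if $r_+=r_-$ and no point is both positive and negative.*

**Proof.**
If $A_-=\{y\}$, then $y\in CH(A_+)$ by Theorem 4.1. Since balls are strictly convex, $r_-=\|y-c\|\le r_+$, with equality only if $y\in A_+$. The same holds with the signs exchanged. □

**Remark 4.1.** If there are exactly $d+2$ active points, Theorem 4.2 shows that the positive ones come from different bags. This is [3, Theorem 4.4], in the case treated by its proof. With more active points, the conclusion can fail for some generating sets. For example, take $d=1$, one positive bag $\{-1,1\}$, and $N=\{-2,2\}$. Then $f_{\{1\}}(c)=f_{\{-1\}}(-c)=\min(3-2c,\,3+6c)$. The optimal center $0$ is generated by $\{-1,1\}$ and $\{2\}$, as well as by $\{1\}$ and $\{-2,2\}$.

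**Remark 4.2.** Suppose only that an optimum exists and that the instances affinely span $\mathbb{R}^d$. Then *some* optimal solution has $card(A_+)+card(A_-)\ge d+2$ (compare [3, Remark 4.3]).

Indeed, take an optimal solution for which this sum is largest, and fix $a\in A_+$ and $b\in A_-$. Suppose that all its active points lie in a hyperplane $H$ with normal $p$. Use the center $c+tp$, with its distances to $a$ and $b$ as radii. By (3), the objective is constant in $t$. For each instance, the squared distance to the center minus the squared radius of its class is affine in $t$, and is constant exactly when the instance lies in $H$. Take $t$ of least absolute value at which one of the non-constant differences vanishes. No difference has changed sign, so we obtain an optimal solution with an additional active point, a contradiction. Thus the active points affinely span $\mathbb{R}^d$. Listed once for each class in which they are active, they are affinely dependent by Theorem 4.1, and the bound follows.

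## 5 An exact algorithm in fixed dimension

Let $n=card(N)+\sum_j card(X_j)$. The best objective value at a center $c$ is

$$
F(c)=\min_{y\in N}\|y-c\|^2-\max_{j}\min_{x\in X_j}\|x-c\|^2,
$$

which takes $\mathcal{O}(dn)$ operations to evaluate. By Theorem 4.2, it is enough to try all sets of $d+2$ instances, as in [3]. Sets of $d+1$ instances also suffice, and using them keeps the evaluations of $F$ within the bound $\mathcal{O}(d^3n^{d+2})$ stated there.

**Algorithm 5.1.**

1. *For every set of $d+1$ positive instances, list its circumcenter.*
2. *For every set $T$ of $d+1$ instances containing both classes, compute the set $L$ of points equidistant from its positive members and equidistant from its negative members. If $L$ is a line, pick a negative $b\in T$ and list the endpoints, if any, of the interval*
$$I=\{w\in L:\ g_{by}(w)\ge0\ \ \forall y\in N\}.$$
3. *Return the listed centers at which $F$ is largest.*

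**Theorem 5.1.** *If the data are in general position and Problem (1) has an optimal solution, Algorithm 5.1 finds all optimal centers in $\mathcal{O}((d^3+dn)\,n^{d+1})$ arithmetic operations.*

**Proof.**
Let an optimal center $c$ be generated by $A'$ and $B'$. If $card(B')=1$, then $c$ is the circumcenter of $A'$.

Otherwise, delete a point $y\in B'$ from $A'\cup B'$ to obtain $T$. The set $L$ is defined by $d-1$ linear equations, and the further equation $g_{by}=0$ reduces it to $\{c\}$. So $L$ is a line on which $g_{by}$ vanishes only at $c$. Since $b$ is active, $c\in I$, and since $g_{by}\ge0$ on $I$, the point $c$ is an endpoint of $I$.

Each set of $d+1$ instances requires one linear system, at most one pass through $N$ and at most two evaluations of $F$. This costs $\mathcal{O}(d^3+dn)$ operations. □

## 6 Conclusions

Once the margin is written as a minimum over pairs, the existence theorem of [3] follows from separation, an average and a finite sequence of moves along lines. The optimality conditions follow from a single perturbation, which shows that the convex hulls of the active points meet. In general position, the number $d+2$ is then simply the smallest possible size of an affinely dependent set.
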